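# Identifiability of Deep Polynomial Neural Networks Has Logarithmic Range

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep polynomial neural network (PNN) can fail to be identifiable although all its two-layer blocks are identifiable. We ask how many consecutive layers must be inspected to decide identifiability exactly. For widths at most $d$, the answer is $\Theta(\log d)$. We prove that an architecture of any depth and any activation degrees, with or without biases, is finitely identifiable if and only if all its windows of $O(\log d)$ layers are. More generally, the dimension of its neurovariety, defective or not, is given by an exact formula in the dimensions of these windows. Logarithmic length is necessary for every fixed activation degree. One consequence is that a bottleneck is eventually forgotten: identifiable quadratic decoders can grow from width $3$ to width $d$ in $O(\log d)$ layers. The proof combines a differentiation argument of Grauert–Mülich type with degenerations to monomial spaces.

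## 1 Introduction

Polynomial neural networks alternate linear or affine maps with entrywise powers. The closure of the set of functions computed by an architecture is its *neurovariety*, whose dimension measures expressivity [2, 3]. The architecture is *finitely identifiable* if a generic function determines its weights up to rescalings and finitely many choices. This happens exactly when the dimension equals the number of effective parameters.

Usevich, Borsoi, Dérand and Clausel [1] reduced finite identifiability to a sufficient condition on two-layer blocks. In their localization theorem, each block is tested with its number of inputs lowered to the smallest width among *all* earlier layers. A single narrow layer therefore restricts the whole remainder of the network. Some correction of this kind is needed. Their Appendix E withdraws an earlier claim that the unmodified blocks decide identifiability, and gives a three-layer counterexample.

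This leaves a condition that is local but only necessary, and a condition that is sufficient but has unbounded memory. We ask which of the two reflects the truth:

> Can an obstruction to identifiability involve arbitrarily distant layers of a network of bounded width? If not, how far does it reach?

### 1.1 Our contribution

We show that the range of an obstruction is logarithmic in the largest width $d$, with a bound independent of the depth and of the activation degrees. This gives a localization theorem that is *necessary and sufficient* (Theorem 3). It follows from an exact formula for the dimension of the neurovariety, which holds in the defective case too. We also prove that the logarithmic order is optimal for every fixed degree (Theorem 4).

As a consequence, the minimum over all earlier layers in [1] can be replaced by a minimum over the last $O(\log d)$ layers. We also obtain identifiable decoders of unbounded width at fixed degree, and we show that the dimension of a periodic architecture is eventually an affine function of its depth.

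### 1.2 Related works

**Dimension of neurovarieties:** Kileel, Trager and Bruna [2] bounded the dimension from above by splitting the network at a layer. Non-defectivity was proved for constant widths and for degrees quadratic in the widths in [4]. It was proved for pyramidal networks and for degrees linear in the widths in [1]. Massarenti and Mella [5] gave another proof of the linear bound and deduced global identifiability under it for networks with several outputs. Dao and Rodriguez [6] found architectures with large defects, and point out that no systematic description of the defective ones is available. Our formula is an equality, and it needs neither large degrees nor monotone widths.

**Uniqueness at given weights:** Monomial activations of large degree are treated in [7], and generic polynomial activations of large degree in [8, 9]. Graziani [10] studies special weights with several representations, starting from an example in [1]. These questions are different from the one studied here, which concerns generic weights.

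**Techniques:** From [1] we take the idea of certifying a Jacobian rank at special weights while allowing arbitrary perturbations of the inner polynomials. Lemma 11 adapts the descent argument behind the Grauert–Mülich theorem [11, 12]. Reduction to Borel-fixed monomial spaces is standard in the theory of generic initial ideals [13]. A related count of monomials is used in polynomial identity testing [14].

## 2 Setup and background

### 2.1 Networks and their windows

An *architecture* consists of widths $(d_0,\dots,d_L)$ and activation degrees $r_1,\dots,r_{L-1}\ge2$. A homogeneous network (hPNN) with this architecture is a map
$$W_L\circ\rho_{r_{L-1}}\circ W_{L-1}\circ\cdots\circ\rho_{r_1}\circ W_1,$$
where $W_j$ is a $d_j\times d_{j-1}$ matrix and $\rho_r$ raises each coordinate to the power $r$. In a PNN with biases the maps $W_j$ are affine.

We treat both cases together. Put $\varepsilon=0$ without biases and $\varepsilon=1$ with biases, and let $\bar d_j=d_j+\varepsilon$. Call a matrix *normalized* if its first row is $(1,0,\dots,0)$. By homogenization [1, Proposition 23], a PNN with biases is the same as an hPNN of widths $(\bar d_0,\dots,\bar d_{L-1},d_L)$ in which $W_1,\dots,W_{L-1}$ are normalized. We write $\Gamma_m$ for the group of invertible normalized $m\times m$ matrices.

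**Definition 1.** An architecture is *admissible* if $\bar d_j\ge2$ for all $j<L$. For $0\le i<j\le L$, its *window* $[i,j]$ is the architecture with widths $(d_i,\dots,d_j)$ and degrees $(r_{i+1},\dots,r_{j-1})$. This window has $j-i$ layers.

With biases, every architecture is admissible. Without biases, admissibility only excludes width one before the output.

### 2.2 Dimension and identifiability

Let $v(i,j)$ be the dimension of the neurovariety of the window $[i,j]$. It is the generic rank of the Jacobian of the parametrization, so it is the same over $\mathbb R$ and $\mathbb C$. We work over $\mathbb C$. The *defect* relative to the parameter count is
$$\delta(i,j)=\sum_{\ell=i+1}^{j}d_\ell\,\bar d_{\ell-1}-\sum_{\ell=i+1}^{j-1}d_\ell-v(i,j)\ \ge0 .$$
From now on, *identifiable* means finitely identifiable. We use four known facts.

* **(F1)** A window is identifiable if and only if its defect is zero [1, Proposition 10].
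* **(F2)** For $i<\ell<j$ we have $\delta(i,j)\ge\delta(i,\ell)+\delta(\ell,j)$. This is the recursive bound of [2]. In particular, windows of identifiable architectures are identifiable.
* **(F3)** In a generic hPNN of identifiable architecture, the activated neurons of each hidden layer are linearly independent polynomials [1, Lemma 31].
* **(F4)** Let $\tilde d_j=\min(d_0,\dots,d_j)$. If the two-layer hPNN architecture $(\tilde d_{\ell-1}+\varepsilon,\ d_\ell+\varepsilon,\ d_{\ell+1})$ of degree $r_\ell$ is identifiable for every $1\le \ell<L$, then the whole architecture is identifiable [1, Theorem 11 and Proposition 27].

Facts (F1) and (F2) come from comparing fibre dimensions with the orbits of the neuron rescalings. The same counts apply with biases.

No fixed window length can work for all widths.

**Example 2.** Let $t\ge1$, $s=2\cdot3^t$ and $n=\binom{s+2}{2}-2$. Consider the hPNN with widths $(2,3,\dots,3,n,n)$, where $3$ occurs $t$ times, and degrees $(3,\dots,3,s)$. Its last hidden layer computes $n>3^ts+1$ binary forms of degree $3^ts$, so it is not identifiable by (F3). The windows $[0,L-1]$ and $[1,L]$ are identifiable by (F4) and Lemma D.1. Hence so is every proper window.

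## 3 Main results

### 3.1 Locality of dimension and identifiability

For $d\ge2$, put
$$k(d)=45\lceil\log_2d\rceil+112 .$$

**Theorem 3 (Locality theorem).** *Consider an admissible architecture, with or without biases, with all widths at most $d$ and with arbitrary degrees $r_\ell\ge2$. Let $k=k(d)$ and suppose $L\ge k$.*

1. *The dimension of its neurovariety is*
$$v(0,L)=\sum_{j=0}^{L-k}v(j,j+k)-\sum_{j=1}^{L-k}v(j,j+k-1).\tag{1}$$
2. *It is identifiable if and only if all its windows with $k$ layers are identifiable.*

Formula (1) has the same shape as the entropy of a Markov chain with finite memory: one adds the windows and subtracts their overlaps.

To state the converse, fix $r\ge2$ and consider admissible hPNN architectures with all degrees equal to $r$ and all widths at most $d$. Let $\kappa_r(d)$ be the least $k\ge2$ such that each of them is identifiable as soon as its windows with at most $k$ layers are.

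**Theorem 4 (The range is logarithmic).** *For each $r\ge2$ there is $c_r>0$ such that, for all $d\ge2$,*
$$c_r\log d\le\kappa_r(d)\le k(d).$$

### 3.2 Implications for specific architectures

The first consequence removes the unbounded memory from (F4).

**Corollary 5 (Bottlenecks are forgotten).** *For admissible architectures of widths at most $d$, statement (F4) remains true when $\tilde d_j$ is replaced by*
$$\hat d_j=\min\{d_i:\ \max(0,\,j-k(d)+2)\le i\le j\}.$$

After a layer of width $3$, the hypothesis of (F4) for hPNNs of degree $r$ forces all later hidden widths to be at most $\binom{r+2}{2}$. Identifiability itself imposes no such cap.

**Corollary 6 (Wide decoders).** *For all $r\ge2$ and $d\ge4$ there is an identifiable hPNN architecture with all degrees equal to $r$, nondecreasing widths $(3,\dots,d,d)$ and $O(\log d)$ layers. Every identifiable architecture of this form has at least $\frac12\log_rd$ layers.*

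**Corollary 7 (Periodic architectures).** *Form admissible architectures of widths at most $d$ by inserting $n$ copies of a fixed sequence of hidden layers between a fixed beginning and a fixed end. For $n\ge k(d)$, the dimension and the defect are affine functions of $n$.*

### 3.3 PNNs with biases

**Remark 8.** With biases, Theorem 3 allows layers of width one, so even a one-neuron bottleneck is forgotten. Without biases this is false. The hPNN of widths $(1,2,2,\dots,2)$ has dimension $2$ at every depth, whereas the right side of (1) grows with $L$. So admissibility cannot be dropped from (1).

## 4 Proofs and main tools

We look for a place to split the network as $G\circ H$ so that the only infinitesimal ambiguity between the two factors is a linear change of the intermediate coordinates. This amounts to solving
$$t(H)+DG(H)\,u=0,\tag{2}$$
where $t$ is a perturbation of the tail $G$ and $u$ is a perturbation of the head $H$.

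We know almost nothing about the space of possible $t$, since the tail may be defective. All our tools therefore use only an upper bound $P$ on its dimension. Throughout, a *map* is a vector of forms of a common positive degree.

### 4.1 Dense maps

**Definition 9.** A *$P$-test* on $\mathbb C^m$ is a pair $(q,T)$, where $q\ne0$ is a form and $T$ is a space of forms of one degree with $\dim T\le P$. A map $h$ into $\mathbb C^m$ *passes* the test if $q(h)\ne0$ and, for all $t\in T$,
$$q(h)\mid t(h)\ \Longrightarrow\ q\mid t .$$
The map $h$ is *$P$-dense* if each $P$-test is passed by $gh$ for generic $g\in\Gamma_m$.

Taking $q$ of large degree, we see in particular that for generic $g$ no nonzero $t\in T$ vanishes on $gh$. The next result says that $O(\log P)$ layers turn two inputs into a $P$-dense map, while the widths grow slowly.

**Proposition 10 (Widening).** *Let $P=2^p$ and $3\le M\le P$. There is a sequence $2=\pi_0\le\pi_1\le\dots\le\pi_J=M$ with $J\le12p$ such that, for every $2\le m<M$, some index $a$ has the following properties.*

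1. *We have $\pi_a\ge m$, and $\pi_j\le m$ for $j<a$.*
2. *Put $n_j=\min(m,\pi_j)$. For all $N_0\ge1$ and $r_1,\dots,r_a\ge2$, there are normalized $n_j\times n_{j-1}$ matrices $W_j$ such that*
$$h=\rho_{r_a}\circ W_a\circ\cdots\circ\rho_{r_1}\circ W_1\circ\rho_{N_0}:\ \mathbb C^2\to\mathbb C^m$$
*is $P$-dense and vanishes only at the origin.*

### 4.2 Lifting relations from a curve

The next lemma turns a relation along a curve into a polynomial identity. The unknown $u$ is *not* assumed to be a function of the point on the curve.

**Lemma 11 (Lifting).** *Let $h:\mathbb C^2\to\mathbb C^m$ be $P$-dense of degree $R$. Let $B$ be a matrix with $m$ columns whose entries are forms of degree $D-N$ on $\mathbb C^m$. Let $T$ be a space of column vectors of forms of degree $D$, with $\dim T\le P$. Assume that for generic $g\in\Gamma_m$:*

$(\ast)$ *no nonzero vector $u$ of binary forms of degree at most $(N+P^2)R$ satisfies $B(gh)u=0$.*

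*Then the following holds for generic $g$. If $B(gh)u=t(gh)$, with $t\in T$ and $u$ a vector of binary forms of degree $NR$, then $u=\phi(gh)$ and $t=B\phi$ for some vector $\phi$ of forms of degree $N$.*

To verify $(\ast)$, we show that a network which narrows slowly does not destroy perturbations of low degree.

**Lemma 12 (Narrowing).** *Let $y$ be a vector of $n\ge2$ pairwise coprime binary forms of degree $R$, and let $N\ge2$. For a matrix $W$, consider the linear map*
$$u\mapsto W\operatorname{diag}(y_1^{N-1},\dots,y_n^{N-1})\,u$$
*on vectors of binary forms of degree less than $2R$.*

1. *Suppose that $n'-1\ge\frac23(n-1)$, or that $(n,n')=(3,2)$ and $N\ge3$. For a generic normalized $n'\times n$ matrix $W$, this map is injective and $W\rho_N(y)$ has pairwise coprime entries.*
2. *If $n=2$ and $N\ge3$, the map is injective for $W=(1,1)$.*

### 4.3 Proof of the main result

These tools apply to a profile of widths that rises slowly, stays level for a while, and falls slowly. We raise the level part of such a profile until it touches the given architecture, and we split the network at the point of contact. The position of the split depends only on the widths. This gives the following identity.

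**Proposition 13.** *For an admissible architecture of widths at most $d$ and depth $L>k(d)$,*
$$v(0,L)-v(0,L-1)=v(1,L)-v(1,L-1).$$

*Proof of Theorem 3.* For $L>k$, apply Proposition 13 to the windows $[i,L]$ with $0\le i<L-k$. This gives
$$v(0,L)=v(0,L-1)+v(L-k,L)-v(L-k,L-1),$$
and (1) follows by induction from the trivial case $L=k$.

The parameter count satisfies the same recursion, so (1) also holds with $\delta$ in place of $v$. If all windows with $k$ layers are identifiable, it follows that $\delta(0,L)\le0$, and the architecture is identifiable by (F1). The converse is (F2). ∎

## 5 Discussion

The identifiable architectures of width at most $d$ are described by forbidden windows of length $O(\log d)$. When the degrees are bounded too, there are finitely many such windows, and a finite table determines the dimension at every depth. We have not classified these windows. The constants in $k(d)$ are large and were not optimized, and the best constant in front of $\log d$ remains to be found.

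Our argument is infinitesimal. It does not show that *global* identifiability has finite range. That would require proving that the generic fibre of $(G,H)\mapsto G\circ H$ in Appendix C is a single orbit, whereas we only determine its dimension.

## A roadmap to the appendices

* Appendix A constructs dense maps and proves Proposition 10.
* Appendix B proves the lifting and narrowing lemmas.
* Appendix C splits the network and proves Proposition 13.
* Appendix D proves the corollaries and Theorem 4.

## A Dense maps

### A.1 Reduction to monomial tests

Let $S_D$ be the space of forms of degree $D$ in $y_1,\dots,y_m$, with $S_D=0$ for $D<0$. Consider a test $(q,T)$ with $q\in S_\alpha$ and $T\subset S_D$. Whether a map passes it depends only on the line through $q$ and on $\widetilde T=T+qS_{D-\alpha}$. For fixed $\alpha$, $D$ and $\dim\widetilde T$, these data form a projective variety, namely a Grassmann bundle over $\mathbb P(S_\alpha)$.

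A map $h(x)$ of degree $R$ passes exactly when $q(h)\neq0$ and the kernel of
$$\widetilde T\oplus\mathbb C[x]_{R(D-\alpha)}\to\mathbb C[x]_{RD},\qquad(t,w)\mapsto t(h)-q(h)w$$
has its least possible dimension, $\dim S_{D-\alpha}$. So passing is an open condition in both the map and the test. In particular, "generic $g$" in Definition 9 may be replaced by "some $g$".

Call a test *monomial* if $q=y_1^\alpha$ and $\widetilde T$ is spanned by a set of monomials that is closed under replacing a factor $y_j$ by $y_i$ with $i<j$. Up to the identification above, there are countably many such tests.

**Lemma A.1.** *If each monomial $P$-test is passed by $gh$ for some $g\in\Gamma_m$, then $h$ is $P$-dense.*

*Proof.* In each of the projective varieties above, the tests failed by all the maps $gh$ form a closed $\Gamma_m$-invariant set. Suppose it is nonempty. The lower triangular subgroup of $\Gamma_m$ is connected and solvable, so it has a fixed point in this set by Borel's theorem [15, Theorem 10.4]. Scalars act trivially on tests, so this point is fixed by all invertible lower triangular matrices. In characteristic zero, a space of forms fixed by these matrices is spanned by monomials and closed under the replacements above [13, §15.9]. The fixed test is therefore monomial, a contradiction. ∎

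**Lemma A.2.** *Let $h$ be a $P$-dense map into $\mathbb C^m$, and let $h':\mathbb C^m\to\mathbb C^n$ be $P$-dense. Then $h'\circ g\circ h$ is $P$-dense for some $g\in\Gamma_m$.*

*Proof.* For each monomial $P$-test $(q,T)$ on $\mathbb C^n$, choose $g'$ such that $g'h'$ passes it. The pullback $(q(g'h'),T(g'h'))$ is a $P$-test on $\mathbb C^m$. It is passed by $gh$ for all $g$ in a nonempty Zariski open set, and for these $g$ the map $g'h'\circ gh$ passes $(q,T)$. Over $\mathbb C$, countably many nonempty open subsets of an irreducible variety have a common point. Apply Lemma A.1. ∎

The map $\rho_N$ is $P$-dense for every $P$. Indeed, if $t(\rho_N)/q(\rho_N)$ is a polynomial, it is invariant under multiplying any variable by an $N$-th root of unity. It is therefore a polynomial in $\rho_N$.

### A.2 One widening step

**Lemma A.3.** *Let $m,N\ge2$ and $\nu,\sigma\ge1$ satisfy*
$$\nu\sigma\le m-1,\qquad\binom{N^\sigma+m-1}{m-1}>P .$$
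*There is an injective normalized $(m+\nu)\times m$ matrix $\Lambda$ such that $\rho_N\circ\Lambda$ is $P$-dense.*

*Proof.* Choose disjoint sets $I_1,\dots,I_\nu\subset\{1,\dots,m-1\}$ of size $\sigma$, and put
$$\lambda_i=x_m+\sum_{j\in I_i}\eta^jx_j,\qquad h=(x_1^N,\dots,x_m^N,\lambda_1^N,\dots,\lambda_\nu^N).$$
Here $\eta>0$ is chosen so that, for each $I\subset\{1,\dots,m-1\}$, the numbers
$$\Big(1+\sum_{j\in I}\eta^j\zeta_j\Big)^N,\qquad\zeta_j^N=1,\tag{3}$$
are distinct and nonzero. Every sufficiently small $\eta$ works, since $w\mapsto w^N$ is injective near $1$. We show that $h$ passes every monomial test $(y_1^\alpha,\widetilde T)$.

Suppose that $t\in\widetilde T$ is not divisible by $y_1^\alpha$, but $h_1^\alpha\mid t(h)$. Write $t=\sum_j y_1^jt_j(y_2,\dots,y_{m+\nu})$, and let $\tau=t_{j_0}$ be the first nonzero coefficient. Then $j_0<\alpha$ and
$$x_1^N\mid\tau(x_2^N,\dots,x_m^N,\lambda_1^N,\dots,\lambda_\nu^N).\tag{4}$$

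Let $e$ be the total degree of $\tau$ in its last $\nu$ variables. Take a monomial of $y_1^{j_0}\tau$ attaining $e$. Replace its part in those variables by an arbitrary monomial of degree $e$ in $y_2,\dots,y_{m+1}$. This produces $\binom{e+m-1}{m-1}$ distinct monomials of $\widetilde T$, none divisible by $y_1^\alpha$. There are at most $P$ such monomials, so $e<N^\sigma$.

Fix numbers $z_2,\dots,z_m$ close to $1$, set $x_m=z_m$, and work in
$$\mathcal A=\mathbb C[x_1,\dots,x_{m-1}]/(x_1^N,\ x_2^N-z_2^N,\dots,x_{m-1}^N-z_{m-1}^N).$$
Let $\mathcal A_i$ be the subalgebra generated by the $x_j$ with $j\in I_i$. The minimal polynomial of $\lambda_i^N\in\mathcal A_i$ has degree $N^\sigma$, by (3) and continuity:

* If $1\notin I_i$, then $\mathcal A_i\cong\mathbb C^{N^\sigma}$ and the components of $\lambda_i^N$ are distinct.
* If $1\in I_i$, then $\mathcal A_i$ is a product of $N^{\sigma-1}$ copies of $\mathbb C[x_1]/(x_1^N)$. The components of $\lambda_i^N$ have distinct constant terms and nonzero linear terms.

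Since $\bigotimes_i\mathcal A_i$ embeds in $\mathcal A$, the products $\prod_i(\lambda_i^N)^{e_i}$ with all $e_i<N^\sigma$ are linearly independent. By (4), the polynomial $\tau(z_2^N,\dots,z_m^N,\,\cdot\,)$ is therefore zero. This holds on an open set of $(z_2,\dots,z_m)$, so $\tau=0$, a contradiction. Lemma A.1 finishes the proof. ∎

### A.3 Proof of Proposition 10

**The steps.** For $i\ge0$, let $\beta_i$ be the least integer $\beta\ge0$ with $\binom{2^\beta+2^i}{2^i}>P$. Start at width $2$. From a width $w<M$ with $2^i\le w-1<2^{i+1}$, take one of the following steps. Note that $\beta_i\ge1$, because $2^i+1\le P$.

* If $\beta_i\le2^i$, append one layer of width $w+\nu$, where $\nu=\lfloor2^i/\beta_i\rfloor$. Put $\sigma=\beta_i$.
* If $\beta_i>2^i$, append $\lceil\beta_i/2^i\rceil$ layers of width $w+1$. Put $\nu=1$ and $\sigma=2^i$.

Stop on reaching $M$, decreasing the last $\nu$ if necessary. This defines the sequence $\pi$.

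**Density.** Let $N$ be the product of the degrees of the layers in one step. In both cases $\nu\sigma\le w-1$ and $N^\sigma\ge2^{\beta_i}$. So Lemma A.3 applies, and it still applies if $\nu$ is decreased. The layers of the step compute $\rho_N\circ\Lambda g$ if the first weight matrix is $\Lambda g$ and the others are identities. Starting from $\rho_{N_0}$, Lemma A.2 lets us choose the successive matrices $g$ so that the composite map stays $P$-dense. All the matrices are normalized and injective, so the composite vanishes only at the origin.

For $m=2$, take $a=0$. For $m>2$, stop at the first step that reaches a width at least $m$, lower that width to $m$, and let $a$ be the last layer of this step. This proves property 2. Property 1 holds because a step with more than one layer raises the width by exactly one.

**Length.** The steps that start in the range $2^i\le w-1<2^{i+1}$ use at most $2\beta_i$ layers in total. In the first case this follows from $\lfloor2^i/\beta_i\rfloor\ge2^i/(2\beta_i)$. In the second it follows from $2^i\lceil\beta_i/2^i\rceil\le2\beta_i$.

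The sum $\sum_i\beta_i$ counts the pairs $(i,\beta)$ of nonnegative integers with $\binom{2^\beta+2^i}{2^i}\le2^p$. For such a pair, put $j=\min(i,\beta)$ and $\Delta=|i-\beta|$. The binomial coefficient is at least $(1+2^\Delta)^{2^j}$, so $2^j\max(1,\Delta)\le p$. Each possible $j$ therefore accounts for at most $1+2p/2^j\le3p/2^j$ pairs. Hence $\sum_i\beta_i\le6p$ and $J\le12p$. ∎

## B Lifting and narrowing

### B.1 Proof of Lemma 11

Multiplying $g$ by a scalar affects neither the hypothesis nor the conclusion. So we let $g$ have first row $(g_{11},0,\dots,0)$, and we treat $g_{11}$ and all entries of the other rows as indeterminates. Put
$$\mathbb K=\mathbb C(g),\qquad\mathbb F=\mathbb K(x_1,x_2),\qquad\gamma=gh(x).$$
Below, degrees of elements of $\mathbb F$ are degrees in $x$.

Fix a basis $t_1,\dots,t_{P'}$ of $T$, where $P'\le P$. The equation
$$B(\gamma)u=\sum_\mu c^{(\mu)}t_\mu(\gamma)\tag{5}$$
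is a linear system over $\mathbb K$ in $u\in\mathbb K[x]_{NR}^m$ and $c\in\mathbb K^{P'}$. A basis of its solutions specializes to a basis for generic complex $g$. It therefore suffices to treat one nonzero solution $s=(u,c)$ over $\mathbb K$. In the same way, $(\ast)$ holds over $\mathbb K$.

**Step 1: derivations that fix $\gamma$.** Density gives $h_1\ne0$, so we can solve $\gamma=gh$ for the first column of $g$. Thus $\mathbb F$ is generated by the algebraically independent elements $\gamma_1,\dots,\gamma_m$, $x_1$, $x_2$ and $g_{ij}$ with $i,j\ge2$. Up to nonzero factors, the partial derivatives with respect to $g_{ij}$ and $x_a$ in this system of generators are
$$h_1\partial_{g_{ij}}-h_j\partial_{g_{i1}}\quad(i,j\ge2),\qquad x_a\Big(h_1\partial_{x_a}-\sum_i(\partial_{x_a}\gamma_i)\,\partial_{g_{i1}}\Big)\quad(a=1,2).\tag{6}$$
The common kernel of the derivations (6) is therefore $\mathbb C(\gamma)$. Each of them maps $\mathbb K[x]_e$ into $\mathbb K[x]_{e+R}$. Applied entrywise, they preserve the set of solutions of (5) over $\mathbb F$.

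Let $F\subset\mathbb F^{m+P'}$ be the smallest $\mathbb F$-subspace that contains $s$ and is stable under (6). Build a basis by starting with $s_1=s$ and repeatedly adding a derivative of an earlier basis vector. We obtain a basis $s_i=(u_i,c_i)$, $1\le i\le f$, of solutions of (5), with homogeneous polynomial entries and
$$\deg u_i=(N+e_i)R,\qquad\deg c_i=e_iR,\qquad0\le e_i\le i-1 .$$

**Step 2: the vectors $c_i$ are linearly independent over $\mathbb F$.** Otherwise, let $j\le P+1$ be the first index for which $c_1,\dots,c_j$ are dependent, and put $E=e_1+\dots+e_j$. Cramer's rule gives a nontrivial relation $\sum_{i\le j}\alpha_ic_i=0$ whose coefficients are signed minors, with $\alpha_i$ homogeneous of degree $(E-e_i)R$.

The vector $\sum_{i\le j}\alpha_iu_i$ is nonzero because the $s_i$ are independent. It is annihilated by $B(\gamma)$ and has degree $(N+E)R$. Since $E\le\binom{P+1}{2}\le P^2$, this contradicts $(\ast)$.

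**Step 3: descent.** By Step 2, there is a set $I$ of $f$ coordinates of $c$ onto which $F$ projects isomorphically. Take the basis of $F$ that projects to the standard basis. A derivative of one of its vectors lies in $F$ and projects to zero, so it is zero. Hence this basis has entries in $\mathbb C(\gamma)$. Expanding $s$ in it gives
$$u=\sum_{\mu\in I}c^{(\mu)}\,\Phi_\mu(\gamma),\qquad\Phi_\mu\in\mathbb C(y)^m.$$

The $\Phi_\mu(\gamma)$ are the columns of $[u_1\cdots u_f]\,C^{-1}$, where $C$ consists of the rows $I$ of $[c_1\cdots c_f]$. They are therefore homogeneous of degree $NR$ in $x$, so $\Phi_\mu$ is homogeneous of degree $N$ in $y$. Write $\Phi_\mu=Q_\mu/q$, with a common form $q\ne0$ and vectors of forms $Q_\mu$. Put $Q_\mu=0$ for $\mu\notin I$. Neither $q$ nor the $Q_\mu$ depend on $g$.

**Step 4: removing the denominator.** Specialize $g$ to a generic complex matrix. The $c^{(\mu)}$ become complex numbers, and $q(gh)$ divides every entry of $\sum_\mu c^{(\mu)}Q_\mu(gh)$. Each entry of $\sum_\mu c^{(\mu)}Q_\mu$ lies in a space of dimension at most $P$ that is independent of $g$. By density,
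$$\phi=q^{-1}\sum_\mu c^{(\mu)}Q_\mu$$
is a vector of polynomials, and $u=\phi(gh)$.

Finally, let $t=\sum_\mu c^{(\mu)}t_\mu$. The entries of
$$q\,(B\phi-t)=\sum_\mu c^{(\mu)}(BQ_\mu-q\,t_\mu)$$
also lie in fixed spaces of dimension at most $P$, and they vanish on $gh$. By density they are zero. ∎

### B.2 Proof of Lemma 12

If $y_i^{N-1}u_i+y_j^{N-1}u_j=0$ with $i\ne j$, then $y_i^{N-1}$ divides $u_j$. For $N\ge3$ this divisor has degree at least $2R$, so $u_i=u_j=0$. This proves part 2. It also gives injectivity for the matrix with rows $(1,0,0)$ and $(0,1,1)$, which covers the case $(n,n')=(3,2)$.

For any $N\ge2$, apply the rows $(1,0,1)$ and $(0,1,1)$ to three coordinates $i,j,l$. For a vector in the kernel, $(y_iy_j)^{N-1}$ divides $u_l$. So $u_l=0$, and then $u_i=u_j=0$. Now keep the first coordinate, treat the others in triples, and keep the one or two that may be left over. This gives a normalized matrix with $1+\lceil\frac23(n-1)\rceil$ rows for which the map is injective. Adding rows preserves injectivity.

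Injectivity is an open condition on $W$, so it holds for generic normalized $W$. The forms $y_i^N$ have no common zero on $\mathbb P^1$, so a generic combination of them avoids any given finite set of points. Choosing the rows one at a time shows that $W\rho_N(y)$ generically has pairwise coprime entries. ∎

## C Proof of Proposition 13

Put $p=3\lceil\log_2d\rceil+7$, $P=2^p$ and $M=d+2$. Then $k(d)=15p+7$. Since $\lceil\log_2d\rceil\le d-1$, we have
$$(15p+6)\,d(d+1)\le(45d+66)\,d(d+1)\le128d^3\le P.\tag{7}$$

**Step 1: a profile.** We assign a number $\pi_j\ge2$ to each layer $j<L$.

* Place the sequence of Proposition 10 so that its initial term $2$ is at layer $L-15p-6$, which is at least $2$. Give all earlier layers the value $2$.
* Follow it by $2p+2$ further layers of value $M$.
* Then descend by the rule $\pi_{j+1}-1=\lceil\frac23(\pi_j-1)\rceil$ until the value is $3$. Repeat the value $3$ once.
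* Give all later layers the value $2$.

During the descent, $\pi_{j+1}-3\le\frac23(\pi_j-3)$. So the third part has at most $2\lceil\log_2d\rceil+1\le p$ layers. At most $15p+2$ layers have a value above $2$, and $\pi_j=2$ for $j\ge L-3$.

**Step 2: the point of contact.** Let
$$m=\min\{\bar d_j:\ \bar d_j<\pi_j\},\qquad n_j=\min(m,\pi_j).$$
The set is nonempty because $\bar d_j<M$ for all $j$, and $2\le m<M$. By construction, $n_j\le\bar d_j$ for all $j<L$. Padding with zeros, we may therefore use networks of widths $n_j$ as special members of the given architecture.

Let $a\ge2$ be the layer that Proposition 10 provides for this $m$. Let $b$ be the last layer with $\pi_b>m$. Then
$$n_j=m\quad(a\le j\le b),\qquad b-a\ge2p+2,$$
and every layer with $\pi_j>m$ lies in $[a,b]$. In particular, some $c\in[a,b]$ has $\bar d_c=m$. Choose $\ell\in\{c,c+1\}$ with $a<\ell\le b$. Then
$$\min(\bar d_{\ell-1},\bar d_\ell)=m .$$

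**Step 3: splitting the network.** Every $W_\ell$ factors as $W''W'$ through $\mathbb C^m$, with one factor equal to the identity. Fix $i_0\in\{0,1\}$ and $i_1\in\{L-1,L\}$. Let $\mathcal H$ and $\mathcal G$ be the Zariski closures of the sets of maps
$$H=W'\circ\rho_{r_{\ell-1}}\circ\cdots\circ W_{i_0+1},\qquad G=W_{i_1}\circ\cdots\circ\rho_{r_\ell}\circ W'' .$$
If $\varepsilon=1$, all matrices except the output matrix $W_{i_1}$ are required to be normalized. Both varieties are irreducible, and composition maps $\mathcal G\times\mathcal H$ dominantly to the neurovariety of $[i_0,i_1]$. The tail involves at most $15p+6$ matrices, each with at most $d(d+1)$ free entries. So $\dim\mathcal G\le P$ by (7).

We will prove that
$$v(i_0,i_1)=\dim\mathcal H+\dim\mathcal G-m(m-\varepsilon).\tag{8}$$
This implies the proposition, because $\mathcal H$ depends only on $i_0$ and $\mathcal G$ depends only on $i_1$.

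Let $U$ be the space of all vectors of $m$ forms of degree $\deg H$ in the inputs, with first entry zero if $\varepsilon=1$. It contains every tangent space of $\mathcal H$. For a smooth point $G\in\mathcal G$ and any $H\in\mathcal H$, let $K(G,H)$ be the space of solutions $(t,u)\in T_G\mathcal G\times U$ of (2). Its dimension is upper semicontinuous in $(G,H)$. We now construct a pair for which it is at most $m(m-\varepsilon)$.

**Step 4: a special head.** Use only the first two inputs, and use identity weights up to layer $L-15p-6$. By Proposition 10, we can choose the next weights so that the activated neurons of layer $a$ compute a $P$-dense map $h:\mathbb C^2\to\mathbb C^m$ that vanishes only at the origin. Let $R$ be its degree. Follow it by a matrix $g\in\Gamma_m$ and then by identity weights. This gives
$$H_g=\rho_N(gh)\in\mathcal H,\qquad N=r_{a+1}\cdots r_{\ell-1},$$
where $N=1$ if $\ell=a+1$.

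For generic $g$, the entries of $H_g$ are pairwise coprime, because $h_1\ne0$ and the entries of $h$ have no common zero on $\mathbb P^1$. They are also linearly independent, by density applied to the span of $y_1^N,\dots,y_m^N$.

**Step 5: the tail preserves perturbations of low degree.** We claim that for generic $(G,g)\in\mathcal G\times\Gamma_m$,
$$DG(H_g)\,u=0,\quad\deg u\le(N+P^2)R\quad\Longrightarrow\quad u=0\tag{9}$$
for vectors $u$ of binary forms. The condition is open, so one example suffices. Fix $g$ such that $H_g$ has pairwise coprime entries. We construct $G$ with hidden widths $n_j$.

For $j\ge\ell$, the inputs to the activations of layer $j$ have degree $R_j=R\,r_{a+1}\cdots r_{j-1}$. In particular $R_\ell=NR$. By the chain rule, $u$ induces at layer $j$ a perturbation of degree
$$\deg u+R_j-R_\ell\le R_j+P^2R .$$
For $j\ge b$ this is less than $2R_j$, since $R_b\ge2^{2p+1}R>P^2R$.

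Take identity weights for $W''$ and between any two hidden layers of equal width $n_j$. These preserve pairwise coprimality and destroy no perturbation. Every drop in width occurs after the activations of some layer $j\ge b$, and there we choose the weights by Lemma 12(1):

* A drop to a width at least $3$ satisfies $n_{j+1}-1\ge\frac23(n_j-1)$.
* A drop from $3$ to $2$ occurs only if $m\ge3$. It is then preceded by two layers of width $3$ lying after $b$. We apply the lemma to their combined activation, which has degree at least $4$.

The last two hidden layers have width $2$ and lie after $b$. Apply Lemma 12(2) to their combined activation, taking $(1,1)$ as the first row of $W_{i_1}$. Every stage is injective on the induced perturbations, which proves (9).

**Step 6: the kernel.** Fix a smooth point $G\in\mathcal G$ for which (9) holds for generic $g$. Take $g$ generic and let $(t,u)\in K(G,H_g)$.

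Expand $u$ in the inputs other than $x_1,x_2$. The coefficient of a nonconstant monomial is annihilated by $DG(H_g)$ and has degree less than $NR$, so it vanishes by (9). Thus $u$ consists of binary forms.

Apply Lemma 11 with $B=DG\circ\rho_N$ and $T=\{t'\circ\rho_N:t'\in T_G\mathcal G\}$. It gives a vector $\phi$ of forms of degree $N$ with
$$u=\phi(gh),\qquad DG(\rho_N(y))\,\phi(y)=-t(\rho_N(y)).\tag{10}$$
The second equation determines $\phi$. Indeed, by (9) the difference of two solutions vanishes on $g'h$ for generic $g'$, so it is zero by density.

That equation is unchanged when a variable $y_i$ is multiplied by an $N$-th root of unity. Hence $\phi$ is invariant under these substitutions. As $\phi$ has degree $N$, it equals $A\rho_N(y)$ for a constant matrix $A$. By (10),
$$u=AH_g,\qquad t(y)=-DG(y)\,Ay .$$
If $\varepsilon=1$, then $u_1=0$. The entries of $H_g$ are linearly independent, so the first row of $A$ is zero in that case. Therefore $\dim K(G,H_g)\le m(m-\varepsilon)$.

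**Step 7: conclusion.** By semicontinuity, the differential of composition has a kernel of dimension at most $m(m-\varepsilon)$ at a generic point of $\mathcal G\times\mathcal H$. This gives "$\ge$" in (8).

Conversely, the fibre through $(G,H)$ contains the pairs $(G\circ A^{-1},AH)$, with $A\in\mathrm{GL}_m$ if $\varepsilon=0$ and $A\in\Gamma_m$ if $\varepsilon=1$. These pairs are distinct for generic $H$, whose entries are linearly independent by Step 4. This gives "$\le$". ∎

## D Implications of the locality theorem

### D.1 A criterion for two layers

We use the following standard fact about Veronese varieties.

**Lemma D.1.** *Let $m,r\ge2$. If $n\le n'$ and $n\le\binom{m+r-1}{r}-m+1$, then the hPNN architecture $(m,n,n')$ of degree $r$ is identifiable. In particular, this holds if $n\le\min\big(n',\binom m2+1\big)$.*

*Proof.* A generic linear space of complementary dimension meets the Veronese variety in finitely many points, and these points span it [16, Lecture 18]. It follows that $n$ generic $r$-th powers of linear forms are independent, and that their span contains only finitely many $r$-th powers up to scale.

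A generic $W_2$ is injective, so the outputs of the network span this $n$-dimensional space. The $n$ hidden neurons of any other representation must form a basis of it. There are finitely many such bases up to rescaling, and each determines $W_2$. ∎

### D.2 Proofs of the corollaries

*Proof of Corollary 5.* An identifiable two-layer hPNN architecture with $m\ge2$ inputs stays identifiable when inputs are added. To see this, take a vector in the kernel of the larger Jacobian at generic weights. Subtract an infinitesimal rescaling so that it leaves the first column of $W_1$ fixed. Its restriction to any $m$ inputs that include the first is an infinitesimal rescaling of the smaller network, and hence is zero. So the vector is zero.

In a window with at most $k(d)$ layers that has $\ell$ as a hidden layer, the smallest width before $\ell$ is at least $\hat d_{\ell-1}$. Every such window is therefore identifiable by (F4). If $L\le k(d)$ we are done, and otherwise we apply Theorem 3. ∎

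*Proof of Corollary 6.* Write $\kappa=\kappa_r$. This function is nondecreasing, and Theorem 3 gives $\kappa(n)\le C\log_2n$ with $C=202$.

Put $w_0=d$. As long as $w_i>3$, let $w_{i+1}$ be the least $m\ge3$ with $\binom m2+1\ge w_i$. Then $w_{i+1}\le w_i^{7/8}$. For $w_{i+1}=3$ this is the inequality $3\le4^{7/8}$, and for $w_{i+1}=m\ge4$ it follows from $w_i\ge\binom{m-1}{2}+2\ge m^{8/7}$. The sequence ends at some $w_s=3$.

Form an architecture by writing the width $w_i$ exactly $\kappa(w_{i-1})$ times, for $i=s,s-1,\dots,1$, and then appending $d,d$. Its depth is
$$L=1+\sum_{i=0}^{s-1}\kappa(w_i),\qquad\text{where}\quad\kappa(w_i)\le C\,(7/8)^i\log_2d .\tag{11}$$
So $L\le1+8C\log_2d$.

Let $A_i$ be the initial part that ends with the last copy of $w_i$. The part $A_s$ has constant width, and is identifiable by (F4) and Lemma D.1. Suppose that $A_i$ is identifiable, and take a window of $A_{i-1}$ with at most $\kappa(w_{i-1})$ layers. If it lies in $A_i$, it is identifiable by (F2). Otherwise its widths are nondecreasing and belong to $\{w_i,w_{i-1}\}$, so it is identifiable by (F4) and Lemma D.1. By the definition of $\kappa$, the part $A_{i-1}$ is identifiable. By induction, so is the whole architecture $A_0$.

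For the lower bound, the last hidden layer of any identifiable architecture of the stated form computes $d$ independent ternary forms of degree $r^{L-1}$, by (F3). Hence $d\le\binom{r^{L-1}+2}{2}\le r^{2L}$. ∎

*Proof of Corollary 7.* For $n\ge k(d)$, no window in (1) meets both the fixed beginning and the fixed end. Inserting one more copy of the period adds to each sum one window for each starting position within the period. It leaves the other terms unchanged. The increment is therefore independent of $n$, and the same is true of the parameter count. ∎

### D.3 Proof of Theorem 4

The upper bound is Theorem 3. For the lower bound, let $d\ge4$ and use the architecture constructed for Corollary 6. In (11), bound the first $I$ terms by $\kappa_r(d)$ and the others by the geometric series. This gives
$$\tfrac12\log_rd\ \le\ L\ \le\ 1+I\,\kappa_r(d)+8C\,(7/8)^I\log_2d .$$
Choose $I$, depending only on $r$, such that $8C(7/8)^I\le1/(4\log_2r)$. Then
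$$\kappa_r(d)\ge\frac{\frac14\log_rd-1}{I}.$$
Since also $\kappa_r(d)\ge2$, we obtain $\kappa_r(d)\ge c_r\log d$ for all $d\ge2$, with a suitable $c_r>0$. ∎
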